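\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\TV}{TV}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\G}{\mathbb G}

\title[Optimal online private synthetic data]{Optimal Online Differentially Private Synthetic Data in Wasserstein Distances of Every Order}
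\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal $p$-Wasserstein accuracy of online $\e$-differentially private synthetic data in $[0,1]^d$ for all $(p,d)\neq(1,1)$. At time $t$ it is of order $(\e t)^{-1/d}$ if $p<d$, and of order $\big(\log^{3/2}(\e t)/(\e t)\big)^{1/p}$ if $p\ge d$. One polynomial-time algorithm with infinite time horizon attains all of these rates at once. This strengthens the theorem of He, Vershynin and Zhu, which gives $O(\log(t)(\e t)^{-1/d})$ for $p=1$ and $d\ge2$. The main work concerns the critical order $p=d$, which includes the $2$-Wasserstein distance in the plane. There, an isoperimetric argument shows that no logarithmic factor is lost to the number of spatial scales.
\end{abstract}

\maketitle

\section{Introduction}

A differentially private synthetic dataset can be analyzed any number of times at no further cost in privacy. When records keep arriving, the synthetic dataset has to be refreshed, and all of its versions must share one privacy budget. This paper asks how much accuracy that requirement costs when accuracy is measured by optimal transport.

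\subsection{Continual release model}
The model is due to Dwork, Naor, Pitassi and Rothblum \cite{DNPR} and to Chan, Shi and Song \cite{CSS}. Their Binary Mechanism reports the running sums of $T$ bits with expected error $O(\e^{-1}\log^{3/2}T)$ at each time. Sparse streams admit a smaller error \cite{DNRR}, and general reductions from online to offline problems appear in \cite{CKLT}. The Binary Mechanism was recently shown to be optimal for the maximal error by Bairaktari, Dahl and Larsen \cite{BDL} and by Harrison and Leeman \cite{HL}. The latter paper also settles the mean squared error.

\subsection{Differentially private synthetic data}
For $t$ points in $[0,1]^d$, $d\ge2$, given all at once, the optimal error in the $1$-Wasserstein distance $W_1$ is of order $(\e t)^{-1/d}$ \cite{BSV,HVZ23}. Later offline results treat data of low intrinsic dimension \cite{He,ZAYA}, smooth queries \cite{DHZ}, and private coresets for $W_p$ \cite{Gu}.

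The online problem was introduced by He, Vershynin and Zhu \cite{HVZ}. Their main theorem bounds the expected $W_1$ error at time $t$ by
\begin{equation}\label{eq:old}
O\big(\log(t)(\e t)^{-1/d}\big)\quad(d\ge2),\qquad O\big(\log^3(\e t)\log^{3/2}(t)(\e t)^{-1}\big)\quad(d=1).
\end{equation}
A small $W_1$ error still allows a small group of records to be moved a long way. The distances $W_p$ increase with $p$ and penalize such moves more heavily.

\subsection{Main results}
Equip $\Omega=[0,1]^d$ with the $\ell_\infty$ norm. For $u\ge2$ put
\[
\psi_{p,d}(u)=\begin{cases}
u^{-1/d}, & 1\le p<d,\\[2pt]
\big(u^{-1}\log^{3/2}u\big)^{1/p}, & p\ge d,\ (p,d)\ne(1,1),\\[2pt]
u^{-1}\log^3u, & p=d=1.
\end{cases}
\]

\begin{theorem}[Online synthetic data in every $W_p$]\label{thm:main}
Let $d\ge1$ and $0<\e\le1$. There is an $\e$-differentially private online algorithm that outputs at each time $t$ a dataset $\cY_t$ of $t$ points in $\Omega$, with the following property. For every stream $x_1,x_2,\ldots\in\Omega$, every $t\ge2/\e$ and every $p\in[1,\infty)$,
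\[
\big(\E W_p^p(\mu_{\cX_t},\mu_{\cY_t})\big)^{1/p}\le C_{p,d}\,\psi_{p,d}(\e t),
\]
where $\mu_{\cX_t},\mu_{\cY_t}$ are the empirical measures of $\cX_t=(x_1,\dots,x_t)$ and $\cY_t$. For fixed $d$, the running time is polynomial in $t$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $(p,d)\ne(1,1)$, $0<\e\le1$, and let $T\ge C/\e$ be an integer, where $C$ is an absolute constant. For every $\e$-differentially private online algorithm there are a stream and a time $t\in[T/2,T]$ such that
\[
\E W_p(\mu_{\cX_t},\mu_{\cY_t})\ge c_{p,d}\,\psi_{p,d}(\e t).
\]
\end{theorem}

\begin{remark}[The price of online release]\label{rem:offline}
Sections~\ref{sec:critical} and~\ref{sec:other} also give offline algorithms. For large $\e t$, their $W_p$ errors are $O((\e t)^{-1/p})$ if $p>d$, and $O\big(((\log\log\e t)^2/(\e t))^{1/d}\big)$ if $p=d\ge2$. They output measures, and passing to a nearest dataset at most doubles the error. Thus online release costs a constant factor when $p<d$, and at least a power of $\log(\e t)$ when $p\ge d$, $(p,d)\neq(1,1)$.
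\end{remark}

The central case is $p=d\ge2$, and it implies the bound for all $p>d$. At this order every level of a dyadic partition has the same weight in the usual multiscale bound for $W_d^d$. Dividing the budget among the levels and adding their errors gives $\log^{7/2}(\e t)/(\e t)$. We remove both logarithms that come from the levels, so the entire dataset costs no more than one running count.

The proof has three ingredients. First, where there are many data points, misplaced mass can be returned by a chain of short moves, which is much cheaper than one long move when $p>1$. We encode this in a weighted graph on the cells of a private adaptive partition. Second, for \emph{every} dyadic partition we construct linear measurements whose noise can be routed in this graph at constant cost. This step rests on the isoperimetric inequality and needs $d\ge2$. Third, a recursive rebuilding rule keeps the measurements up to date as the partition is refined.

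We do not optimize the constants $C_{p,d}$, and our algorithm is slower than that of \cite{HVZ}. For $p=d=1$ we prove only the upper bound. A fixed $\e>1$ is covered by running the algorithm with $\e=1$.

\subsection*{Comparison to previous results}
For $p=1$, Theorem~\ref{thm:main} improves both bounds in \eqref{eq:old}. In particular, the factor $\log t$ conjectured in \cite{HVZ} to be necessary for $d\ge2$ is not. These are the elementary parts of the theorem: the case $p<d$ runs the mechanism of \cite{HVZ23} on dyadic time blocks, and the case $p=d=1$ is a two-dimensional range tree as in \cite{CSS}. Our main contribution is the sharp rate for $p\ge d$, above all for $p=d$. We know of no earlier online guarantee for $p>1$.

The proof of Theorem~\ref{thm:lower} for $p\ge d$ uses the hard distribution and the tree decoding strategy of \cite{HL}. Their mean squared bound would control only the $2p$-th moment of $W_p$, so we add a truncation and obtain a large error with constant probability.

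Several other ingredients are borrowed. Private adaptive partitions are used in \cite{ZXX,He}, and sparse counters are applied to lightly populated cells in \cite{HVZ}. Path metrics with power weights appear in \cite{HN}. Section~\ref{sec:scheme} combines a chaining construction in the spirit of majorizing measures with a Calder\'on--Zygmund stopping time. The order $p=d$ is also critical for non-private approximation by equally weighted points \cite{See}.

\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} gives the algorithm and its components, and reduces Theorem~\ref{thm:main} to Proposition~\ref{prop:two}. That proposition is proved in Section~\ref{sec:critical} for $p=d\ge2$ and in Section~\ref{sec:other} for the other orders. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:time} discusses running time. Appendix~\ref{sec:app} proves the version of sparse counting that we need.

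\section{Preliminaries}\label{sec:prelim}

Constants hidden in $\lesssim$ depend only on $d$, and on any parameter shown as a subscript.

\subsection{Differential privacy}
Two streams are \emph{neighbors} if they agree at all times but one. An algorithm $\mathcal M$ is \emph{$\e$-differentially private} ($\e$-DP) if $\mathbb P(\mathcal M(\cX)\in S)\le e^\e\,\mathbb P(\mathcal M(\cX')\in S)$ for all neighbors $\cX,\cX'$ and all measurable $S$. We use post-processing, adaptive composition and group privacy as in \cite{DR}.

\subsection{Online synthetic data generation}
An online algorithm produces $\cY_t\in\Omega^t$ before it sees $x_{t+1}$. Privacy refers to the whole sequence $(\cY_1,\cY_2,\ldots)$. As in \cite{HVZ}, the stream is fixed in advance and $\cY_t$ need not contain $\cY_{t-1}$.

\subsection{Wasserstein distance}
For nonnegative measures $\mu,\nu$ on $\Omega$ of equal mass, let
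\[
\cT_p(\mu,\nu)=\inf_\gamma\int\|x-y\|_\infty^p\,d\gamma(x,y),
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. Then $\cT_p^{1/p}$ is a metric on the measures of any given mass, and it equals $W_p$ on probability measures. The cost $\cT_p$ is homogeneous and subadditive in the pair $(\mu,\nu)$. Since $\Omega$ has diameter one, $\cT_q\le\cT_p\le\mu(\Omega)$ for $q\ge p$. We write $\|\xi\|_1$ for the total variation norm of a signed measure.

\subsection{Laplace distribution}
The law $\Lap(\sigma)$ has density $e^{-|z|/\sigma}/(2\sigma)$, variance $2\sigma^2$, and tails $\mathbb P(|Z|>u\sigma)=e^{-u}$. Adding independent $\Lap(\sigma)$ variables to a vector of $\ell_1$ sensitivity $\Delta$ is $(\Delta/\sigma)$-DP. All noise variables below are drawn independently.

\section{Online synthetic data}\label{sec:alg}

\subsection{Dyadic partition}
Let $\mathcal D_j$ be the partition of $\Omega$ into dyadic cubes of side $2^{-j}$, which are said to have \emph{level} $j$. For a dyadic cube $Q$, we write $|Q|$ for its volume, $c(Q)$ for its lowest corner, $\widehat Q$ for its parent, and $3Q$ for the closed concentric cube of triple side. Let $\G_J=\{c(Q):Q\in\mathcal D_J\}$. For a signed measure $\zeta$ of total mass zero, put
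\[
\|\zeta\|_{p,J}=\sum_{j=1}^J2^{-(j-1)p}\sum_{Q\in\mathcal D_j}|\zeta(Q)|.
\]
We use the standard multiscale bound (see, e.g., \cite{WB})
\begin{equation}\label{eq:tree}
\cT_p(\mu,\nu)\le\|\mu-\nu\|_{p,J}+2^{-Jp}\mu(\Omega),
\end{equation}
whose last term can be omitted if $\mu$ and $\nu$ are supported on $\G_J$. To see this, match as much mass as possible within the cubes of level $J$, then within those of level $J-1$, and so on. The mass matched at level $j-1$ is at most $\sum_{Q\in\mathcal D_j}|\mu(Q)-\nu(Q)|$, and it travels at most $2^{-(j-1)}$.

\subsection{Main algorithm}\label{sec:mainalg}
Let $b=\lceil C_0/\e\rceil$, where $C_0$ is a large absolute constant. We cut the stream into \emph{rounds} of $b$ points, and write $\mu_n=\sum_{s\le nb}\delta_{x_s}$ for the counting measure of the first $n$ rounds. Our target for $\cT_p$ after round $n$ is
\[
B_p(n)=\begin{cases}b\,n^{1-p/d},&p<d,\\ b\log_2^{3/2}(2n),&p\ge d,\ (p,d)\ne(1,1),\\ b\log_2^3(2n),&p=d=1.\end{cases}
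\]
It suffices to treat countably many orders. Put $p_1=d$. For $k\ge2$, put $p_k=d-1/k$ if $d\ge2$, and $p_k=1+1/k$ if $d=1$.

\begin{proposition}\label{prop:two}
There are two $O(1/b)$-DP online algorithms which output, after each round $n$, nonnegative measures $\nu_n$ and $\nu_n'$ of mass $nb$ such that
\[
\E\cT_d(\mu_n,\nu_n)\lesssim B_d(n),\qquad \E\cT_{p_k}(\mu_n,\nu'_n)\lesssim k^6B_{p_k}(n)\quad\text{for all }k\ge2.
\]
\end{proposition}

Algorithm~\ref{alg:main} merges the two measures into one dataset.

\begin{algorithm}[ht]
\caption{Online synthetic data}\label{alg:main}
\begin{algorithmic}
\State For $t<b$, output $t$ copies of the origin. Otherwise let $n=\lfloor t/b\rfloor$ and $J=\lfloor d^{-1}\log_2n\rfloor$.
\State \textbf{(Estimation)} Obtain $\nu_n$ and $\nu_n'$ from Proposition~\ref{prop:two}.
\State \textbf{(Consistency)} Among nonnegative measures $\nu$ of mass $nb$ on $\G_J$, minimize
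\[
\Psi(\nu)=\frac{\cT_d(\nu,\nu_n)}{B_d(n)}+\sum_{k=2}^n2^{-k}\,\frac{\cT_{p_k}(\nu,\nu'_n)}{B_{p_k}(n)}.
\]
\State \textbf{(Output)} Order $\G_J$ so that every dyadic cube is an interval, and round the cumulative sums of $\nu$ down to integers. Output the resulting $nb$ points and $t-nb$ copies of the origin.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:two}]
Algorithm~\ref{alg:main} is $\e$-DP if $C_0$ is large enough. For $2/\e\le t<b$ the accuracy bound is trivial, so let $n\ge1$.

Let $\bar\mu$ be $\mu_n$ with its points rounded down to $\G_J$. Then
\[
\cT_{p_k}(\mu_n,\bar\mu)\le nb2^{-Jp_k}\lesssim B_{p_k}(n)
\]
uniformly in $k$. Hence the minimizer satisfies $\E\Psi(\nu)\le\E\Psi(\bar\mu)\lesssim1+\sum_k2^{-k}k^6\lesssim1$. The triangle inequality gives $\E\cT_{p_k}(\mu_n,\nu)\lesssim_kB_{p_k}(n)$ for $k\le n$. For $k>n$ the same holds because $nb\le kB_{p_k}(n)$.

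Rounding changes the mass of each dyadic cube by less than one. By \eqref{eq:tree}, it costs at most $\sum_{j\le J}2^{-(j-1)p_k+jd}\lesssim_kB_{p_k}(n)$. The last $t-nb$ points cost at most $b$. Dividing by $t$ proves the theorem for $p=p_k$.

If $p<d$, choose $p_k\in[p,d)$ and use $W_p\le W_{p_k}$ and Jensen's inequality. If $p>d$, choose $p_k\le p$ with $B_{p_k}=B_p$ and use $\cT_p\le\cT_{p_k}$.
\end{proof}

We reduce the infinite horizon to finite ones by doubling. \emph{Epoch} $r\ge0$ consists of rounds $2^r,\dots,2^{r+1}-1$. Suppose that for $N$ rounds we have an online algorithm with expected cost at most $E_{\rm on}(N)$ after each round, and an offline algorithm with expected cost at most $E_{\rm off}(N)$. Use the first on the current epoch and the second, once, on each completed epoch. Every point is used by two algorithms. During epoch $r$, the sum of the outputs has expected cost at most
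\begin{equation}\label{eq:epoch}
E_{\rm on}(2^r)+\sum_{i<r}E_{\rm off}(2^i).
\end{equation}
Whenever we work within one epoch of $N$ rounds, we number its rounds from one and set
\[
L=1+\log_2N,\qquad J=2+\lceil d^{-1}\log_2N\rceil .
\]
Thus $L\asymp J$ and $2^{Jd}\ge N$.

\subsection{Counting algorithms from \cite{CSS,DNPR,DNRR}}
Suppose that each point contributes a vector of $\ell_1$ norm at most one. The \emph{Binary Mechanism} adds $\Lap(Lb)$ noise to each coordinate of the sum over each dyadic interval of rounds. A point lies in $L$ such intervals, so inserting or deleting its contribution has privacy cost $1/b$. Every initial interval of rounds is a union of at most $L$ dyadic ones. Hence each coordinate of a running sum has an error that is a sum of at most $L$ independent $\Lap(Lb)$ variables, with variance at most $2L^3b^2$.

We also need the following form of the sparse counter of \cite{DNRR}, proved in Appendix~\ref{sec:app}.

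\begin{lemma}\label{lem:sparse}
Let $\eta>0$ and let $S\ge2$ be an integer. There is an online algorithm for the running sums of $N$ nonnegative numbers that is $\eta$-DP with respect to changing one number by at most one. If the numbers sum to at most $S/\eta$, its expected error at each round is $O\big((\log N+\log^{3/2}S)/\eta\big)$.
\end{lemma}

\subsection{Measurements adapted to a partition}\label{sec:scheme}
This subsection is deterministic, and $d\ge2$. Let $\cP$ be a partition of a dyadic cube $Q$ into dyadic cubes of level at most $J$, called \emph{leaves}. Join two leaves by an edge $e$ if their boundaries share a set of positive $(d-1)$-dimensional area $a_e$. Let $h_e$ be the larger of their two sides, and give $e$ the length $h_e^d$.

If a dyadic cube $R$ is a union of leaves, these leaves form a connected subgraph. A simple path in this subgraph has length at most $2|R|$, since each leaf is an end of at most two of its edges.

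A \emph{link} $\pi$ is a simple path, possibly trivial, from a leaf $y$ to a leaf $y'$, together with a weight $\sigma_\pi>0$. We write $\ell(\pi)$ for its length and $\partial\pi=\delta_{c(y')}-\delta_{c(y)}$. A family of links \emph{serves} a leaf $y$ from a leaf $y_0$ if it has a subfamily $\Gamma(y)$ with
\begin{equation}\label{eq:serve}
\sum_{\pi\in\Gamma(y)}\partial\pi=\delta_{c(y)}-\delta_{c(y_0)},\qquad\sum_{\pi\in\Gamma(y)}\frac1{\sigma_\pi}\le1 .
\end{equation}
The \emph{cost} of the family is $\sum_\pi\sigma_\pi\ell(\pi)$, and its \emph{congestion} is $\max_y\sum_{\pi\ni y}\sigma_\pi$. Later each link will carry a count with noise proportional to $\sigma_\pi$, and the inequality in \eqref{eq:serve} will be the privacy constraint.

\begin{proposition}\label{prop:scheme}
For every $\cP$ and $y_0\in\cP$, there is a family of $O(J^2\,\#\cP)$ links that serves all leaves from $y_0$, with cost $\lesssim|Q|$ and congestion $\lesssim J^{d+5}$.
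\end{proposition}

The point is that the cost does not depend on $J$. We first serve most of the volume.

\begin{lemma}\label{lem:partial}
For every $\cP$ and $y_0\in\cP$, there is a family of $O(J\,\#\cP)$ links with cost $\lesssim|Q|$ and congestion $\lesssim J^{d+2}$ that serves from $y_0$ all leaves outside an exceptional collection of total volume at most $2^{-d-2}|Q|$.
\end{lemma}

\begin{proof}
Lengths scale like volumes, so we may assume $Q=\Omega$.

\emph{Step 1: Clustering.} Let $\Lambda\in[J,2J)$ be a power of two. For $0\le i\le J$ put
\[
s_i=4^{i-J},\qquad v_i=s_i^d,\qquad w_i=\min(1,\Lambda s_i).
\]
Call the dyadic cubes of side $w_i$ the \emph{$i$-boxes}. Let $\rho_i\in[0,\infty]$ be the path distance that uses only edges whose two leaves are contained in a common $i$-box. Then $\rho_{i+1}\le\rho_i$. A dyadic cube of side $s_i$ either lies in one leaf or is a union of leaves within one $i$-box. Therefore
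\begin{equation}\label{eq:small}
\rho_i(y,y')\le2v_i\quad\text{if $y$ and $y'$ meet the same dyadic cube of side $s_i$.}
\end{equation}

We construct partitions $\cA_0,\dots,\cA_{J+1}$ of the set of leaves into \emph{clusters}. A cluster $A$ has a center $z_A\in A$, and $|A|$ denotes the total volume of its leaves. The clusters of $\cA_0$ are the single leaves. To form $\cA_{i+1}$, pick an unused cluster $A\in\cA_i$ of largest volume and call it a \emph{leader}. Merge it with all unused $A'\in\cA_i$ for which $\rho_i(z_A,z_{A'})\le6v_i$, and give the union the center $z_A$. Repeat until all clusters are used.

Since $8v_i\le2v_{i+1}$, induction shows that $\rho_i(y,z_A)\le2v_i$ for $y\in A\in\cA_i$, $i\le J$. The centers of distinct leaders in $\cA_i$ are at $\rho_i$-distance greater than $6v_i$. By \eqref{eq:small}, $\cA_{J+1}$ consists of a single cluster. Call its center $z_*$. Put
\[
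\Phi_i=\sum_{A\in\cA_i}\sqrt{v_i|A|},\qquad \lambda_i=\sum_{\text{leaders }A\in\cA_i}\sqrt{v_i|A|}.
\]

\emph{Step 2: $\sum_{i\le J}\lambda_i\lesssim1$.} For a leader $A\in\cA_i$, let $f_A$ be the function on $\mathbb R^d$ that vanishes outside $\Omega$ and equals
\[
\min\big\{1,\,(3-\rho_i(y,z_A)/v_i)_+\big\}
\]
on the leaf $y$. For fixed $i$, at most one of these functions is nonzero on any leaf. Let $V_A$ be the volume of $\{f_A=1\}$. Then $V_A\ge|A|$, and $V_A\ge v_i$ by \eqref{eq:small}.

We use the isoperimetric inequality in the form $\|f\|_{L^{d/(d-1)}}\le\TV(f)$ for compactly supported functions of bounded variation \cite[Chapter~5]{EG}. For our functions, $\TV(f)$ is the sum over all interfaces of the absolute jump times the area. Since $d\ge2$ and $v_i\le V_A$,
\[
\sqrt{v_i|A|}\le V_A\Big(\frac{v_i}{V_A}\Big)^{1/2}\le V_A\Big(\frac{v_i}{V_A}\Big)^{1/d}=s_iV_A^{1-1/d}\le s_i\TV(f_A).
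\]
At most two of the functions $f_A$ jump across a given interface. Across an edge $e$ allowed in $\rho_i$, each jump is at most $\min\{1,(h_e/s_i)^d\}$. All other interfaces, including $\partial\Omega$, lie on the boundaries of the $i$-boxes, which have total area at most $2d/w_i$. Hence
\[
\lambda_i\le2\sum_ea_e\,s_i\min\{1,(h_e/s_i)^d\}+4d\,\frac{s_i}{w_i}.
\]
Now sum over $i$. We have $\sum_is_i\min\{1,(h_e/s_i)^d\}\le3h_e$, again because $d\ge2$. Also $\sum_is_i/w_i\le\sum_i(s_i+1/\Lambda)\le3$. Finally, charging each edge to its larger leaf gives $\sum_ea_eh_e\le2d\sum_y|y|=2d$. This proves the claim.

\emph{Step 3: $\sum_{i\le J}\Phi_i\lesssim1$.} Let $B\in\cA_{i+1}$ have leader $A^*$. The leader is its largest part, so $|B|\le\sqrt{|A^*|}\sum_{A\subset B}\sqrt{|A|}$, where $A$ ranges over $\cA_i$. Take square roots, sum over $B$, and apply the Cauchy--Schwarz inequality. Since $\sqrt{v_{i+1}/v_i}=2^d$, we get
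\[
\Phi_{i+1}\le2^d\sqrt{\lambda_i\Phi_i}\le\tfrac12\Phi_i+2^{2d-1}\lambda_i\qquad(i<J).
\]
Every leaf has volume at least $v_0$, so $\Phi_0\le1$. The claim follows from Step~2.

\emph{Step 4: Weights.} For $A\in\cA_i$, $i\le J$, put $\beta_A=\sqrt{v_i/|A|}+1/(J+1)$. Here clusters at different stages are regarded as distinct. By Step~3,
\[
\sum_y|y|\sum_{A\ni y}\beta_A=1+\sum_{i\le J}\Phi_i\lesssim1 .
\]
By Markov's inequality there is $D\lesssim1$ such that the leaves with $\sum_{A\ni y}\beta_A>D$ have total volume at most $2^{-d-2}$. These are the exceptional leaves.

For $A\in\cA_i$, let $\pi_A$ be a $\rho_i$-shortest path from the center of its leader to $z_A$, with weight $2D/\beta_A$. Add one link from $y_0$ to $z_*$ with weight $2$. If $y$ is not exceptional, this link and the links $\pi_A$, $A\ni y$, satisfy \eqref{eq:serve} by telescoping. The cost is at most
\[
4+\sum_{i\le J}\sum_{A\in\cA_i}6v_i\cdot2D\sqrt{|A|/v_i}=4+12D\sum_{i\le J}\Phi_i\lesssim1 .
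\]

Every weight is $\lesssim J$, and every nontrivial link of stage $i$ stays in one $i$-box. For $i\ge1$, the centers of $\cA_i$ are those of the leaders of $\cA_{i-1}$. By \eqref{eq:small}, each dyadic cube of side $s_{i-1}$ meets at most one of them, so an $i$-box meets at most $(4\Lambda)^d$. The same bound holds for $i=0$, because leaves have side at least $s_0$. Thus a leaf lies on $\lesssim J^d$ links of each stage, and the congestion is $\lesssim J^{d+2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scheme}]
Apply Lemma~\ref{lem:partial}, and let $E$ be the union of the exceptional leaves. Consider the maximal dyadic cubes $R\subset Q$ with $|E\cap R|>2^{-d-1}|R|$. They are disjoint proper subcubes of $Q$, they cover $E$, and their total volume is at most $2^{d+1}|E|\le|Q|/2$. By maximality,
\[
|E\cap R|\le2^{-d-1}|\widehat R|=|R|/2 .
\]
So $R$ is not contained in a leaf. It is therefore a union of leaves, and one of them, say $y_R$, is not exceptional.

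Repeat the construction in each $R$ with base leaf $y_R$, and continue recursively. Counting $Q$ as generation one, there are at most $J$ generations. The cubes of generation $k$ are disjoint and have total volume at most $2^{1-k}|Q|$. Multiply the weights of generation $k$ by $2k^2$ and take all the links.

Every leaf is non-exceptional in the last cube that contains it. Passing through the successive base leaves gives \eqref{eq:serve}, since $\sum_k1/(2k^2)<1$. The cost is $\lesssim\sum_kk^22^{-k}|Q|\lesssim|Q|$, and the congestion is $\lesssim\sum_{k\le J}k^2J^{d+2}\le J^{d+5}$.
\end{proof}

\subsection{Noisy online count}
We now turn links into private measurements, still with $d\geq2$. Fix families $\cH_1\subset\dots\subset\cH_N$ of dyadic cubes of level less than $J$, each closed under taking parents. The cubes in $\cH_n$ are called \emph{heavy} in round $n$. The maximal dyadic cubes that are not heavy form a partition $\cP_n$ of $\Omega$. The \emph{owner} $O(x)$ of a point $x$ arriving in round $n$ is the leaf of $\cP_n$ that contains it. Our aim is to estimate, after round $n$,
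\[
\omega_n=\sum_{x\text{ in rounds }1,\dots,n}\big(\delta_{c(O(x))}-\delta_0\big).
\]
A \emph{transfer at $Q$} is a signed measure on $\G_J\cap3Q$ of total mass zero.

Let $\cF$ be the restriction of some $\cP_n$ to a dyadic cube $Q$ that is a union of leaves. Take the links of Proposition~\ref{prop:scheme}, with $y_0$ the leaf at the corner $c(Q)$. To \emph{release} a sum of terms $\delta_{c(y)}-\delta_{c(Q)}$, $y\in\cF$, \emph{through $\cF$}, let each term contribute the vector $(\mathbf 1_{\{\pi\in\Gamma(y)\}}/\sigma_\pi)_\pi$. This vector has $\ell_1$ norm at most one. Compute a noisy sum $(\widetilde a_\pi)$ of these vectors and return $\sum_\pi\widetilde a_\pi\sigma_\pi\partial\pi$. A \emph{running release} uses the Binary Mechanism, and a \emph{single release} adds $\Lap(b)$ noise once.

If $Z_\pi$ is the noise in $\widetilde a_\pi$, the error of the release is $\sum_\pi Z_\pi\sigma_\pi\partial\pi$. Write $\partial\pi$ as a telescoping sum over the edges of $\pi$. Assign the term of an edge $e$ to the parent $R$ of its larger leaf. Then $R\subset Q$ is heavy, $|R|=2^dh_e^d$, and the term is a transfer at $R$. A cube has $2^d$ children, and a link has at most two edges at each leaf. So by Proposition~\ref{prop:scheme}, the error is a sum of transfers $\xi_R$ at heavy cubes $R\subset Q$ with
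\begin{equation}\label{eq:release}
\E\sum_R|R|\,\|\xi_R\|_1\lesssim|Q|\max_\pi\E|Z_\pi|,\qquad \max_R\|\xi_R\|_1\lesssim J^{d+5}\max_\pi|Z_\pi| .
\end{equation}

A running release needs a fixed partition. Algorithm~\ref{alg:count} therefore freezes the partition, hands the leaves that split to subprocesses, and rebuilds once these leaves fill more than half of the cube.

\begin{algorithm}[ht]
\caption{The process $\mathsf P(Q,k)$ of depth $k$. All of its own noise is multiplied by $k^2$.}\label{alg:count}
\begin{algorithmic}
\State \textbf{Initialization:} When started in round $n$, open a \emph{phase} with frozen partition $\cF=\cP_n|_Q$. In this and every later round $n$, perform the following steps.
\State \textbf{(Rebuilding)} If the heavy members of $\cF$ have total volume greater than $|Q|/2$, close the phase. That is, discard its running release and all its subprocesses, with their descendants, and make a single release through $\cP_n|_Q$ of $\sum_x(\delta_{c(O(x))}-\delta_{c(Q)})$, summed over the points of the phase. Then open a new phase with $\cF=\cP_n|_Q$.
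\State \textbf{(New subprocesses)} Start $\mathsf P(R,k+1)$ for every $R\in\cF$ that has just become heavy.
\State \textbf{(Perturbation)} For each point $x$ received in this round, let $R\in\cF$ contain $x$. Add $\delta_{c(R)}-\delta_{c(Q)}$ to the running release of the phase through $\cF$. If $R$ is heavy, also pass $x$ to $\mathsf P(R,k+1)$.
\State \textbf{(Output)} Return the sum of the single releases of the closed phases, the current running release, and the outputs of the current subprocesses.
\end{algorithmic}
\end{algorithm}

The single release is well defined because the corner of an earlier leaf is also the corner of a current leaf. We start $\mathsf P(\Omega,1)$ in round one and give it every point.

\begin{lemma}\label{lem:count}
For fixed $\cH_1,\dots,\cH_N$, the process $\mathsf P(\Omega,1)$ is $(8/b)$-DP. Its output after round $n$ equals $\omega_n+\sum_{Q\in\cH_n}\xi_Q$, where $\xi_Q$ is a transfer at $Q$ and
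\[
\E\sum_Q|Q|\,\|\xi_Q\|_1\lesssim J^{3/2}b,\qquad \mathbb P\Big(\max_Q\|\xi_Q\|_1>C_1J^{d+11}b\Big)\le\frac1N .
\]
Here $C_1$ depends only on $d$.
\end{lemma}

\begin{proof}
The processes, phases and links are determined by the families $\cH_n$. At depth $k$, a point contributes to at most one running release and one single release. Replacing it by another point therefore has privacy cost at most $\sum_k4/(k^2b)\le8/b$.

Without noise, $\mathsf P(Q,k)$ outputs the sum of $\delta_{c(O(x))}-\delta_{c(Q)}$ over the points it has received. This follows by induction, starting from the deepest processes, because a point that falls in a non-heavy member of $\cF$ is owned by that member. So the error is the sum of the errors of the releases in use. Each of them is a sum of transfers at cubes that are still heavy.

The current processes of depth $k$ have disjoint cubes. By the rebuilding rule their total volume is at most $2^{1-k}$, and $k\le J$. During each closed phase of $\mathsf P(Q,k)$, subcubes of $Q$ of total volume greater than $|Q|/2$ became heavy. The volumes of all heavy subcubes of $Q$ sum to at most $J|Q|$, so the process has closed at most $2J$ phases.

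A running release has $\E|Z_\pi|\lesssim k^2J^{3/2}b$, and a single release has $\E|Z_\pi|=k^2b$. By \eqref{eq:release},
\[
\E\sum_Q|Q|\,\|\xi_Q\|_1\lesssim\sum_k2^{-k}k^2\,(J^{3/2}+2J)\,b\lesssim J^{3/2}b .
\]

The number of Laplace variables involved is at most exponential in $Jd$. So with probability at least $1-1/N$, each of them is $\lesssim J$ times its scale in absolute value. Then $|Z_\pi|\lesssim k^2J^3b$ in running releases and $|Z_\pi|\lesssim k^2Jb$ in single releases. A cube receives transfers from at most one current process of each depth. Hence
\[
\|\xi_Q\|_1\lesssim J^{d+5}\sum_{k\le J}k^2(J^3+2J^2)\,b\lesssim J^{d+11}b.\qedhere
\]
\end{proof}

\subsection{Consistency}
We need two ways to pass from noisy information to a nonnegative measure. The first is the top-down procedure of \cite{HVZ23}.

\begin{lemma}\label{lem:topdown}
Let $\mu$ have known mass $m$. Suppose that we are given estimates of $\mu(Q)$ for all cubes of levels $1,\dots,J$, and let $e_j$ be the sum of their absolute errors at level $j$. Then one can compute a nonnegative measure $\nu$ of mass $m$ on $\G_J$ such that, for all $p\ge1$,
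\[
\cT_p(\mu,\nu)\le4\sum_{j=1}^J2^{-(j-1)p}e_j+2^{-Jp}m .
\]
\end{lemma}

\begin{proof}
Put $\nu(\Omega)=m$. Given $\nu(Q)$, assign to the children of $Q$ a nonnegative vector with sum $\nu(Q)$ that is nearest in $\ell_1$ to their estimates. Some admissible vector is at distance $|\nu(Q)-\mu(Q)|$ from the true masses. Hence $\Delta_j=\sum_{Q\in\mathcal D_j}|\nu(Q)-\mu(Q)|$ satisfies $\Delta_j\le\Delta_{j-1}+2e_j$. Now apply \eqref{eq:tree}.
\end{proof}

The second says that transfers are cheap when the cubes hold enough data to relay them.

\begin{lemma}\label{lem:relay}
Let $\mu,\nu$ be nonnegative measures of equal mass on $\G_J$. Suppose that $\nu-\mu=\zeta+\sum_Q\xi_Q$, where $Q$ ranges over cubes of level less than $J$, and $\xi_Q$ is a transfer at $Q$ with $\|\xi_Q\|_1\le\mu(Q)/J$. Then
\[
\cT_d(\mu,\nu)\lesssim\|\zeta\|_{d,J}+\sum_Q|Q|\,\|\xi_Q\|_1 .
\]
\end{lemma}

\begin{proof}
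Call the right side $U$. Summing over the cubes with $\xi_Q\ne0$, put
\[
\alpha=\sum_Q\xi_Q^+,\qquad\beta=\sum_Q\xi_Q^-,\qquad\gamma=\sum_Q\frac{\|\xi_Q\|_1}{2\mu(Q)}\,\mu|_Q .
\]
Each point lies in at most $J$ of these cubes, so $\gamma\le\mu$. The three terms indexed by $Q$ have equal mass and are supported in $3Q$. Hence $\cT_d(\alpha,\gamma)+\cT_d(\beta,\gamma)\lesssim U$. By \eqref{eq:tree}, $\cT_d(\mu+\alpha,\nu+\beta)\le\|\zeta\|_{d,J}$. The triangle inequality now gives $\cT_d(\mu+\gamma,\nu+\gamma)\lesssim U$. Adding $\mu-\gamma\ge0$ to both measures yields $\cT_d(2\mu,\mu+\nu)\lesssim U$.

We finish with a known cancellation argument (cf.\ \cite{GHO} for the quadratic cost). Since $\cT_d(\mu+\nu,2\nu)\le\cT_d(\mu,\nu)$,
\[
2^{1/d}\,\cT_d(\mu,\nu)^{1/d}=\cT_d(2\mu,2\nu)^{1/d}\le\cT_d(2\mu,\mu+\nu)^{1/d}+\cT_d(\mu,\nu)^{1/d}.
\]
Subtracting the last term proves the lemma.
\end{proof}

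\section{Proof of Theorem~\ref{thm:main} when $p=d\ge2$}\label{sec:critical}

We construct the measures $\nu_n$ of Proposition~\ref{prop:two} for $d\ge2$. Consider one epoch of $N$ rounds. Round every point down to $\G_J$, which costs at most $Nb2^{-Jd}\le b$. In this section, $\mu_n$ is the counting measure of the rounded points in the first $n$ rounds of the epoch. Put
\[
M=C_2J^{d+12}b,\qquad K=\lceil d^{-1}\log_2(M/b)\rceil\lesssim\log J,
\]
where $C_2\ge2C_1$ is a large integer depending only on $d$. The construction is Algorithm~\ref{alg:critical}.

\begin{algorithm}[ht]
\caption{Round $n$ of one epoch at the critical order}\label{alg:critical}
\begin{algorithmic}
\State \textbf{(Partition)} Estimate $\mu_n(Q)$ for all cubes of level less than $J$ by the Binary Mechanism. Each point contributes $1/J$ to each of its $J$ cubes, and the result is multiplied by $J$. Going from the top down, declare such a cube heavy if its estimate exceeds $2M$ and it is $\Omega$ or has a heavy parent. Heavy cubes remain heavy. This defines $\cH_n$, $\cP_n$ and the owners of the new points.
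\State \textbf{(Counts between leaves)} Let $\widetilde\omega_n$ be the output of $\mathsf P(\Omega,1)$.
\State \textbf{(Counts within leaves)} Let $O$ be a current or former leaf, and let $R\subsetneq O$ be a dyadic cube of level at most $J$ that is at most $K$ levels below $O$. Let $u_{O,R}$ be the number of points in $R$ owned by $O$. While $O$ is a leaf, obtain an estimate $\widetilde u_{O,R}$ from Lemma~\ref{lem:sparse}, with $\eta=1/(Kb)$ and $S=3M/b$. When $O$ becomes heavy, replace it permanently by $u_{O,R}+\Lap(Kb)$.
\State \textbf{(Consistency)} Put
\[
\widetilde\mu_n=nb\,\delta_0+\widetilde\omega_n+\sum_{O,R}\widetilde u_{O,R}\big(\delta_{c(R)}-\delta_{c(\widehat R)}\big).
\]
Minimize $\|\zeta'\|_{d,J}+\sum_{Q\in\cH_n}|Q|\,\|\xi'_Q\|_1$ over all decompositions $\widetilde\mu_n=\nu+\zeta'+\sum_{Q\in\cH_n}\xi'_Q$ in which $\nu\ge0$ has mass $nb$ on $\G_J$, and $\xi_Q'$ is a transfer at $Q$ with $\|\xi'_Q\|_1\le M/(2J)$.
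\State \textbf{(Output)} Return $\nu$.
\end{algorithmic}
\end{algorithm}

The \emph{offline variant} takes a known number of points, at most $Nb$, and treats them as one round, with the same $J$, $M$ and $K$. It obtains $\widetilde\omega_1$ by a single release through $\cP_1$, and sets $\widetilde u_{O,R}=u_{O,R}+\Lap(Kb)$ for every leaf $O$.

\subsection{Privacy}

\begin{proposition}
Algorithm~\ref{alg:critical} and its offline variant are $(14/b)$-DP.
\end{proposition}

\begin{proof}
The Partition step is $(2/b)$-DP and does not use the results of the other steps. Condition on its output over the whole epoch. The owner of a point is then a fixed function of its round and its location. The counts between leaves are $(8/b)$-DP by Lemma~\ref{lem:count}. Replacing one point affects at most $2K$ of the counts $u_{O,R}$, each by at most one in one round. So the sparse counters together cost $2/b$, and the permanent values cost another $2/b$. The rest is post-processing, and adaptive composition gives the claim. The same argument applies offline.
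\end{proof}

\subsection{Accuracy}

\begin{proposition}\label{prop:critical}
After every round $n\le N$, Algorithm~\ref{alg:critical} satisfies $\E\cT_d(\mu_n,\nu)\lesssim J^{3/2}b$. The offline variant has expected cost $\lesssim b\log^2J$.
\end{proposition}

\begin{proof}
Let $\mathcal E_1$ be the event that all estimates in the Partition step, in all rounds, have error at most $M$. Each error is $J$ times a sum of at most $L$ variables with law $\Lap(Lb)$. By a union bound, with probability at least $1-1/N$ all errors are $\lesssim J^4b$. Thus $\mathbb P(\mathcal E_1)\ge1-1/N$ if $C_2$ is large enough.

Condition on an outcome of the Partition step in $\mathcal E_1$. Then every $Q\in\cH_n$ has $\mu_n(Q)\ge M$. Moreover, a cube of level less than $J$ contains at most $3M$ points as long as it is a leaf, so it never owns more than $3M$ points.

For a point $x$ with owner $O$, let $x'$ be the corner of the smallest cube $R\ni x$ counted within $O$. If $O$ has level $J$, let $x'=x$. By telescoping,
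\[
nb\,\delta_0+\omega_n+\sum_{O,R}u_{O,R}\big(\delta_{c(R)}-\delta_{c(\widehat R)}\big)=\sum_x\delta_{x'}.
\]
With the transfers $\xi_Q$ of Lemma~\ref{lem:count}, we therefore have
\begin{equation}\label{eq:true}
\widetilde\mu_n=\mu_n+\zeta+\sum_{Q\in\cH_n}\xi_Q,
\end{equation}
where
\[
\zeta=\sum_x(\delta_{x'}-\delta_x)+\sum_{O,R}(\widetilde u_{O,R}-u_{O,R})\big(\delta_{c(R)}-\delta_{c(\widehat R)}\big).
\]

Two points $y,y'$ of a dyadic cube $R$ satisfy $\|\delta_y-\delta_{y'}\|_{d,J}\le4|R|$. Either $x'=x$, or both points lie in a cube $K$ levels below their owner $O$. So the points owned by $O$ contribute at most $3M\cdot4\cdot2^{-Kd}|O|\le12b|O|$ to the norm of the first sum in $\zeta$.

In the second sum, $\sum_R|\widehat R|\le2^dK|O|$ for each $O$. The expected error of $\widetilde u_{O,R}$ is $\lesssim JKb$ for $O\in\cP_n$, by Lemma~\ref{lem:sparse}, and it is $Kb$ for $O\in\cH_n$. Since $\sum_{O\in\cP_n}|O|=1$ and $\sum_{O\in\cH_n}|O|\le J$, we obtain
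\begin{equation}\label{eq:zeta}
\E\|\zeta\|_{d,J}\lesssim JK^2b\lesssim J^{3/2}b .
\end{equation}

Let $\mathcal E_2$ be the event that $\|\xi_Q\|_1\le M/(2J)$ for all $Q$. By Lemma~\ref{lem:count}, its conditional probability is at least $1-1/N$. On $\mathcal E_2$, the decomposition \eqref{eq:true} is admissible in the Consistency step. The minimizer satisfies
\[
\nu-\mu_n=(\zeta-\zeta')+\sum_{Q\in\cH_n}(\xi_Q-\xi_Q'),\qquad\|\xi_Q-\xi'_Q\|_1\le\frac MJ\le\frac{\mu_n(Q)}J .
\]
Lemma~\ref{lem:relay} and minimality give
\[
\cT_d(\mu_n,\nu)\lesssim\|\zeta\|_{d,J}+\sum_Q|Q|\,\|\xi_Q\|_1\quad\text{on }\mathcal E_1\cap\mathcal E_2 .
\]
By \eqref{eq:zeta} and Lemma~\ref{lem:count}, the right side has conditional expectation $\lesssim J^{3/2}b$. Outside $\mathcal E_1\cap\mathcal E_2$ the cost is at most $Nb$, which adds at most $2b$ to the expectation.

In the offline variant there are no former leaves and no sparse counters, so \eqref{eq:zeta} improves to $\E\|\zeta\|_{d,J}\lesssim K^2b$. By \eqref{eq:release}, the single release has $\E\sum_Q|Q|\,\|\xi_Q\|_1\lesssim b$. The rest of the argument is unchanged.
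\end{proof}

By \eqref{eq:epoch}, the expected cost for the whole stream during epoch $r$ is
\[
\lesssim b\,(r+1)^{3/2}+b\,r\log^2(r+2)\lesssim b\,(r+1)^{3/2}.
\]
This proves the first bound of Proposition~\ref{prop:two} for $d\ge2$.

\section{Proof of Theorem~\ref{thm:main} for the other orders}\label{sec:other}

\subsection{The case $p<d$}
Consider a dyadic block of $2^\ell$ rounds in epoch $r$, where $0\le\ell\le r$, and put $J_\ell=\lfloor\ell/d\rfloor$. When the block is complete, release its count in every cube of level $j\in\{1,\dots,J_\ell\}$ with Laplace noise of scale
\[
(r-\ell+1)^2(J_\ell-j+1)^2\,b,
\]
and apply Lemma~\ref{lem:topdown} with depth $J_\ell$. A point lies in one block of each length, so the total privacy cost is at most $2(\sum_ii^{-2})^2/b\le8/b$.

Let $p=d-\kappa$ with $0<\kappa\le1$. Since $\sum_{i\ge0}(i+1)^22^{-i\kappa/d}\lesssim\kappa^{-3}$, the expected cost of the block is
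\[
\lesssim(r-\ell+1)^2\,b\sum_{j\le J_\ell}2^{j\kappa}(J_\ell-j+1)^2+b\,2^{\ell-J_\ell p}\lesssim\kappa^{-3}(r-\ell+1)^2\,b\,2^{\ell\kappa/d}.
\]
If round $n$ belongs to epoch $r$, the first $n$ rounds consist of the earlier epochs, each of which is one block, and of at most one block of each length in epoch $r$. Let $\nu'_n$ be the sum of the corresponding measures. Its expected cost is $\lesssim\kappa^{-6}b\,2^{r\kappa/d}\le\kappa^{-6}B_p(n)$. Taking $\kappa=1/k$ completes the proof of Proposition~\ref{prop:two} for $d\ge2$.

\subsection{The case $p>d$}
This case is needed for $d=1$ and for Remark~\ref{rem:offline}. In an epoch of $N$ rounds, run the Binary Mechanism on the cubes of levels $1,\dots,J$. Each point contributes $1/(2j^2)$ to its cube of level $j$. After rescaling, the counts at level $j$ have expected error $\lesssim j^2J^{3/2}b$. For $p=d+\kappa$ with $0<\kappa\le1$, Lemma~\ref{lem:topdown} gives
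\[
E_{\rm on}(N)\lesssim J^{3/2}b\sum_jj^22^{-j\kappa}+b\lesssim\kappa^{-3}J^{3/2}b .
\]
Adding $\Lap(b)$ noise once, in place of the Binary Mechanism, gives $E_{\rm off}(N)\lesssim\kappa^{-3}b$. Both algorithms are $(2/b)$-DP. With $\kappa=1/k$, \eqref{eq:epoch} yields the measures $\nu_n'$ for $d=1$.

\subsection{The case $p=d=1$}
Round the points down to $\G_J$, and run the same two mechanisms with contribution $1/J$ at each level. Every initial segment of $\G_J$ is a union of at most $J$ dyadic intervals, whose errors are independent and centered. So we can estimate each value of the cumulative count function with standard deviation $\lesssim J^3b$ online and $\lesssim J^{3/2}b$ offline.

On the line, $\cT_1$ is the $L^1$ distance between cumulative count functions. Output the nonnegative measure of the correct mass on $\G_J$ whose cumulative function is nearest in $L^1$ to the estimate. This at most doubles the error. By \eqref{eq:epoch}, the expected cost is $\lesssim B_1(n)$. This completes the proofs of Proposition~\ref{prop:two} and Theorem~\ref{thm:main}.\qed

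\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{The case $p<d$}
This is the offline bound (cf.\ \cite{BSV}), and we include a short proof. Let $t=T$, $m=\lceil1/\e\rceil$ and $n=\lfloor t/m\rfloor$. Choose $2n+1$ points $a_0,a_1,a_1',\dots,a_n,a_n'$ in $\Omega$ at mutual distance at least $\Delta\gtrsim n^{-1/d}$. For uniformly random $u\in\{0,1\}^n$, place the $i$-th group of $m$ records at $a_i$ if $u_i=1$, and at $a_i'$ otherwise. Place the remaining records at $a_0$.

Let $m_i$ be the number of synthetic points at distance less than $\Delta/2$ from $a_i$. In any matching, a pair at distance less than $\Delta/2$ contributes nothing to the differences $m_i-mu_i$, and any other pair affects at most two of them. Hence $tW_1\ge(\Delta/4)\sum_i|m_i-mu_i|$. Group privacy and the inequality $|m_i|+|m_i-m|\ge m$ give $\E|m_i-mu_i|\ge e^{-2}m/2$. So $\E W_p\ge\E W_1\gtrsim\Delta\gtrsim(\e t)^{-1/d}$ for some $u$.

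\subsection{The case $p\ge d$}

\begin{lemma}\label{lem:lower}
Let $0<\e\le1$ and $T\ge C/\e$. For every $\e$-DP algorithm that estimates the running sums of $T$ bits, there are a stream and a time $t\in[T/2,T]$ at which the error exceeds $c\,\e^{-1}\log^{3/2}(\e T)$ with probability at least $10^{-4}$. Here $C,c>0$ are absolute constants.
\end{lemma}

\begin{proof}
Let $H$ be the largest integer with $32^HH/\e\le T/2$, so that $H\asymp\log(\e T)$ is large. Put
\[
N=32^H,\qquad k=\lfloor H/(2\e)\rfloor,\qquad A=k\sqrt H/1000 .
\]
Encode $u\in\{0,1\}^N$ by $\lceil T/2\rceil$ zeros, then $k$ copies of each bit $u_i$, and then zeros. Let $s_i(u)$ be the running sum at the end of the $i$-th block.

Following \cite{HL}, take $u$ and $I\in\{1,\dots,N\}$ independent and uniform, and let $u'$ be $u$ with bit $I$ flipped. Then $u'$ is also independent of $I$. Let $\widehat s$ be the estimates on input $u$, and put $z=\widehat s-s(u)$ and $y=\widehat s-s(u')$. Thus $z$ is independent of $I$, and $y_i=z_i+\tau k\mathbf 1_{\{i\ge I\}}$ for a sign $\tau$.

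Let $\chi_i=\mathbf 1_{\{|z_i|>A-k\}}$. Since $A-k\gtrsim H^{3/2}/\e$, it suffices to rule out
\begin{equation}\label{eq:accurate}
\frac1N\sum_i\E\chi_i\le10^{-4}.
\end{equation}

\emph{The decoder.} Let $\phi$ denote truncation to $[-A,A]$. Regard $\{1,\dots,N\}$ as the leaves of a $32$-ary tree of height $H$, and write $\langle f\rangle_v$ for the average of $f$ over the leaves below a node $v$. The \emph{pointer} of an internal node is its first child $w$, if there is one, such that
\[
|\langle\phi(y)\rangle_w-\langle\phi(y)\rangle_{w_1}|>k/2,
\]
where $w_1$ is its leftmost child. A leaf \emph{scores} at an ancestor if it lies below the pointer or below the child just before the pointer. Let $\mathcal L(y)$ be the set of leaves that score at least $H/2$ times.

For any fixed $y$, a uniformly random leaf scores at each step down the tree with conditional probability at most $1/16$. Hence $\#\mathcal L(y)/N\le2^H16^{-H/2}=2^{-H}$. If the algorithm were run on $u'$, the vector $y$ would be independent of $I$. The two input streams differ in $k$ bits, so group privacy gives
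\begin{equation}\label{eq:list}
\mathbb P(I\in\mathcal L(y))\le e^{\e k}2^{-H}\le(\sqrt e/2)^H<1/2 .
\end{equation}

\emph{Accuracy makes the decoder succeed.} Put $g=\phi(z)$. Then
\[
\big|\phi(y_i)-g_i-\tau k\mathbf 1_{\{i\ge I\}}\big|\le k\chi_i .
\]
Call a node $v$ \emph{quiet} if all its children $w$ satisfy $|\langle g\rangle_w-\langle g\rangle_v|\le k/10$ and $\langle\chi\rangle_w\le1/10$. Suppose that $v$ is quiet and that $I$ lies below its $a$-th child, where $2\le a\le31$. The average of $\phi(y)$ is within $k/5$ of $\langle g\rangle_v$ on the earlier children, and within $k/5$ of $\langle g\rangle_v+\tau k$ on the later ones. So the pointer is child $a$ or child $a+1$, and $I$ scores at $v$.

Let $v_0,\dots,v_H$ be the path from the root to $I$. Given $z$, the averages $\langle g\rangle_{v_j}$ form a martingale bounded by $A$, so its squared increments have total expectation at most $A^2$. If $v_j$ is not quiet, then $v_{j+1}$ is an offending child with conditional probability at least $1/32$. Markov's inequality and \eqref{eq:accurate} therefore give
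\[
\frac1H\sum_{j<H}\mathbb P(v_j\text{ is not quiet})\le32\Big(\frac{100A^2}{k^2H}+10\cdot10^{-4}\Big)<\frac1{16}.
\]
The cases $a\in\{1,32\}$ have probability $1/16$. So the expected number of ancestors at which $I$ does not score is less than $H/8$. By Markov's inequality, $\mathbb P(I\in\mathcal L(y))\ge3/4$, which contradicts \eqref{eq:list}.
\end{proof}

Now represent the bits $0$ and $1$ by the corners $(0,\dots,0)$ and $(1,\dots,1)$ of $\Omega$. Estimate the running sum by the number of synthetic points whose first coordinate exceeds $1/2$. If this estimate has error $z$, then at least $|z|$ points move a distance of at least $1/2$ in any matching. So $W_p\ge\frac12(|z|/t)^{1/p}$, and Lemma~\ref{lem:lower} completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Time complexity}\label{sec:time}

We count an arithmetic operation or a Laplace sample as one step. In an epoch of $N\le t$ rounds, there are $\lesssim N$ dyadic cubes of level at most $J$. At any time, each cube has at most one process, and each process builds at most one family of links per round. The links are found by shortest path computations and greedy merging. The Consistency steps are linear programs of size polynomial in $t$, and solving them to within an additive error of one changes none of the bounds. Hence $\cY_t$ is computed in time $C_d\,t^{O(1)}$.

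\appendix

\section{Additional proof for sparse counting}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The construction follows \cite{DNRR}. Put $\theta=32\log(2NS)/\eta$, and cut the rounds into segments as follows. At the start of a segment, draw a threshold $\theta+\Lap(4/\eta)$. After each round, close the segment if its sum plus a fresh $\Lap(8/\eta)$ variable reaches the threshold. Feed the sums of the first $S$ closed segments to an $(\eta/2)$-DP Binary Mechanism. Report its latest output, truncated to $[0,S/\eta]$.

Within a segment this is the AboveThreshold algorithm, which is $(\eta/2)$-DP for queries of sensitivity one \cite[Theorem~3.23]{DR}. The probability of a given segmentation is a product over its segments, and changing one input affects only one factor. Given the segmentation, only one segment sum changes, and it changes by at most one. So the algorithm is $\eta$-DP.

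With probability at least $1-1/S$, all of the at most $2N$ noise variables used for the segmentation have absolute value at most $\theta/4$. On this event every closed segment has sum at least $\theta/2\ge1/\eta$, so there are at most $S$ of them. The open segment has sum at most $3\theta/2$. The noise of the Binary Mechanism is independent of the segmentation and has expected size $O(\log^{3/2}(S)/\eta)$. Outside this event the error is at most $S/\eta$, which adds at most $1/\eta$ to the expectation.
\end{proof}

\end{document}
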